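# Optimism Bias Persists in Typical Supermodular Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some values of a cooperative game are known, optimistic players together claim more than the grand coalition is worth. Úradník, Sychrovský, Černý and Černý call the excess the *utopian gap*. Their experiments suggest that, for a uniformly random supermodular game on $n$ players, $O(n)$ values nearly remove it. We ask what such a game actually looks like, and obtain three results. (i) With high probability, every coalition $S$ is worth $(2|S|/n-1)_+ + O(\sqrt{\ln n/n})$. (ii) Locally, the game is a quadratic plus independent uniform noise. This determines the volume and the solid angle of the class up to factors $e^{o(2^n)}$. In particular, a uniformly random capacity is supermodular with probability $((1+o(1))/n)^{2^n}$. (iii) With a budget of $2^{\rho n}$ values, the optimal gap is $(\gamma(\rho)+o(1))n$ for an explicit function $\gamma$, the same for offline, online and oracle principals. Subexponential budgets remove only a vanishing fraction of the gap, and nearly closing it takes $2^{n-o(n)}$ values.

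## 1 Introduction

A cooperative game has exponentially many values, and each may be expensive to obtain. If most remain unknown, every player can point to a plausible completion of the game under which her Shapley value is large. Úradník et al. [11] measure the resulting overdemand by the utopian gap. They study a principal who reveals a limited number of values in order to reduce it.

The principal works with a prior over games. The main general-purpose prior in [11] is the uniform distribution on monotone supermodular games. For this prior, the authors report that revealing the coalitions of size $n-1$ removes about 99% of the gap at $n=5$, and that the remainder decreases with $n$. They suggest that $O(n)$ values capture most of a supermodular game.

To explain or refute this, one has to know *what a uniformly random supermodular game looks like*. These games form a polytope of dimension $2^n-2$ with no known description of its vertices. We show that its typical point is nevertheless simple, and that it behaves in the opposite way to the reported experiments.

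### 1.1 Organization and Contributions

Section 2 recalls supermodular games and the utopian gap.

In Section 3, we compute exactly the density at zero of the slack in each supermodularity constraint. From this we derive a limit shape that holds for all coalitions simultaneously (Theorem 4). We then describe the Gaussian profile near $|S|=n/2$ and the local fluctuations (Theorem 5), and find the volume and solid angle of the class (Theorem 6).

In Section 4, we solve the principal's problems under the uniform prior, to leading order and for every budget (Theorem 8). We also show that the reported 99% reduction is incompatible with the uniform distribution already for four and five players. The longer proofs are in the appendices.

### 1.2 Related Work

The utopian gap was introduced in [11], building on the lower and upper games of Masuya and Inuiguchi [7]. The querying problem was later extended to subadditive set functions [3]. Random capacities have mostly been studied from the point of view of sampling [1, 4], and [11] uses the sampler of [1].

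Brightwell and Tetali [2] counted the linear extensions of the Boolean lattice, which gives the volume of the polytope of all capacities. Sonthalia, Seigal and Montúfar [9] estimated the solid angle of the supermodular cone numerically for small $n$ and bounded it from above. We know of no earlier limit shape or asymptotic volume formula for supermodular games. A discrete relative of our limit shape is the fact that almost all matroids have rank $(1/2+o(1))n$ [6].

Closest in spirit is the work of Kozma, Meyerovitch, Peled and Samotij [5], who showed by entropy methods that the metric polytope is close to a box. We borrow that viewpoint. Our argument for near-independence is different, and uses Gibbs resampling and symmetry. Proposition 2 can be seen as a symmetric case of Minkowski's relation between the facet areas of a polytope.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. A *game* is a function $v\colon 2^N\to\mathbb R$ with $v(\emptyset)=0$, viewed as a point of $\mathbb R^d$, where $d=2^n-1$. It is *superadditive* if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S,T$. A *capacity* is a monotone game with $v(N)=1$. The *Shapley value* $\phi_i(v)$ is the expected marginal contribution of player $i$ in a uniformly random order.

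**Definition 1.** A *square* is a family $F=\{B,B\cup i,B\cup j,B\cup ij\}$ with distinct $i,j\notin B$. It has *bottom* $B$, *top* $B\cup ij$, two *sides*, and *level* $|B|+1$. We write
$$\Delta_Fv=v(B\cup ij)-v(B\cup i)-v(B\cup j)+v(B).$$
A set function is *supermodular* if $\Delta_Fv\ge0$ for every square $F$.

There are $q_k=\frac12k(n-k)\binom nk$ squares of level $k$. A coalition of size $k$ is a side of $k(n-k)$ squares, the top of $\binom k2$, and the bottom of $\binom{n-k}2$.

Let $\delta_k(v;S)$ be the average of $\Delta_Fv$ over the squares of level $k$ inside $2^S$, and let $\delta_k(v)=\delta_k(v;N)$. These numbers are the second differences of the averages of $v$ over the $k$-subsets of $S$. Hence
$$v(S)=\sum_{i\in S}v(i)+\sum_{k=1}^{|S|-1}(|S|-k)\,\delta_k(v;S).\tag{1}$$

**Definition 2.** Let $\mathcal C$ be the cone of monotone supermodular games, given by $v(i)\ge0$ and $\Delta_Fv\ge0$. Let $\mathcal P_n=\{v\in\mathcal C:v(N)=1\}$. The *uniform prior* is normalized Lebesgue measure on $\mathcal P_n$, in the coordinates $v(S)$ with $\emptyset\ne S\ne N$.

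Every game in $\mathcal C$ is uniquely a non-negative additive game plus a game in the subcone $\mathcal C_0$, where all singletons have value zero.

**Definition 3.** Given a family $\mathcal K$ of revealed coalitions, call a coalition *known* if it lies in $\mathcal K$ or has size $0$, $1$ or $n$. The *utopian gap* is
$$\mathcal G_v(\mathcal K)=\sum_{i\in N}\max_u\phi_i(u)-v(N),$$
where $u$ ranges over the superadditive games that agree with $v$ on the known coalitions.

The *lower game* $\underline v(S)$ is the largest total value of a partition of $S$ into known coalitions. The *upper game* $\overline v(S)$ is the minimum of $v(T)-\underline v(T\setminus S)$ over known $T\supseteq S$.

**Theorem 1 ([7, 11]).** *If $v$ is non-negative and superadditive, then $\underline v\le v\le\overline v$ and*
$$\mathcal G_v(\mathcal K)=\sum_{S\subseteq N}\binom n{|S|}^{-1}\bigl(\overline v(S)-\underline v(S)\bigr).\tag{2}$$
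*The gap is non-increasing in $\mathcal K$. It is positively homogeneous in $v$, and unchanged when an additive game is added to $v$.*

We use Prékopa's theorem [8] that marginals of log-concave functions are log-concave. We also use the standard facts that a log-concave probability density is bounded and has finite entropy.

Unless stated otherwise, $n$ is large. We write
$$b_k=2^{-n}\binom nk,\qquad \varepsilon_n=\sqrt{\ln n/n},\qquad m=\lceil3n\varepsilon_n\rceil,\qquad \ell=\lfloor n/2\rfloor-m.$$
Hoeffding's inequality gives
$$\sum_{|k-n/2|\ge m-1}b_k=O(n^{-18}).\tag{3}$$

## 3 Random Supermodular Games and Their Shape

It is easier to work on the cone than on the polytope. We allow general weights, since a second choice is needed for the solid angle.

**Definition 4.** For positive *weights* $c_1,\dots,c_{n-1}$, put
$$\Lambda(v)=\sum_{i\in N}v(i)+\sum_{k=1}^{n-1}c_k\delta_k(v),\qquad Z=\int_{\mathcal C}e^{-\Lambda(v)}\,dv.$$
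Let $V$ be the random game with density $e^{-\Lambda}/Z$ on $\mathcal C$, and set
$$w_k=\frac1{2c_k}\binom nk,\qquad p_k=\frac{c_k}{q_k}=\frac1{k(n-k)w_k}.$$
The *standard weights* are $c_k=n-k$.

The law of $V$ is invariant under permutations of the players. By homogeneity, $\Lambda(V)$ has the Gamma distribution with mean and variance $d$. It is independent of $V/\Lambda(V)$, which is uniform on $\mathcal C\cap\{\Lambda=1\}$. For the standard weights, (1) gives $\Lambda(v)=v(N)$, so $V/V(N)$ follows the uniform prior.

**Proposition 2.** *Each $V(i)$ is exponential with mean one. Let $\mathcal A$ be a non-empty set of squares of level $k$, and let $G(t)=\Pr[\Delta_FV\ge t\text{ for all }F\in\mathcal A]$. Then*
$$G(t)=1-|\mathcal A|p_kt+o(t)\ \text{ as }t\downarrow0,\qquad G(t)\le e^{-|\mathcal A|p_kt}\ \text{ for all }t\ge0.$$

*Proof.* For $u\in\mathcal C$, a change of variables gives $\Pr[V\in\mathcal C+tu]=e^{-t\Lambda(u)}$. Taking $u(S)=\mathbf 1[i\in S]$ proves the first claim.

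Now take $u(S)=(|S|-k)_+$. This game vanishes on singletons, and $\Delta_Fu$ is one at level $k$ and zero elsewhere. So $G(t)=e^{-c_kt}$ when $\mathcal A$ consists of all $q_k$ squares of level $k$.

Two distinct squares give linearly independent functionals of $V$. Their joint density is log-concave and hence bounded, so both are below $t$ with probability $O(t^2)$ for fixed $n$. By inclusion–exclusion and symmetry, every $\mathcal A$ satisfies
$$1-G(t)=|\mathcal A|\Pr[\Delta_FV<t]+O(t^2).$$
The case of all squares shows that $\Pr[\Delta_FV<t]=p_kt+O(t^2)$, which gives the expansion.

Finally, $G$ is log-concave by Prékopa's theorem. Thus $\ln G$ lies below its tangent at zero. ∎

### 3.1 Limit Shape

**Definition 5.** A game $v\in\mathcal P_n$ is *typical* if $v(i)\le4n2^{-n}$ for all $i$, and $\Delta_Fv\le2n^2b_k$ for all $k$ and all squares $F$ of level $k$.

**Proposition 3.** *Under the uniform prior, $v$ is typical with probability $1-O(2^{-n})$.*

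*Proof.* For the standard weights, $1/p_k=\frac k2\binom nk$. There are fewer than $n^22^n$ squares and singletons. By Proposition 2, all the bounds $V(i)\le2n$ and $\Delta_FV\le2n/p_k$ hold, except with probability at most $n^22^ne^{-2n}$. By Chebyshev's inequality, $V(N)\ge2^{n-1}$ except with probability $O(2^{-n})$. Divide by $V(N)$. ∎

A typical game can therefore bend only near the middle level. This is enough to determine its shape. Write
$$f(x)=(2x-1)_+,\qquad M_i=v(N)-v(N\setminus i),\qquad M(A)=\sum_{i\in A}M_i.$$

**Theorem 4.** *Every typical game $v$ satisfies, with absolute implied constants:*

1. *$v(S)=O(n^{-15})$ whenever $|S|\le\ell$;*
2. *$\sum_i|M_i-2/n|=O(\varepsilon_n)$ and $\sum_i|\phi_i(v)-1/n|=O(\varepsilon_n)$;*
3. *$\max_{S\subseteq N}\bigl|v(S)-f(|S|/n)\bigr|=O(\varepsilon_n)$.*

*Proof.* Part 1 follows from (1) and (3).

Consider the game $v^*(A)=v(N\setminus A)-1+M(A)$. It vanishes on singletons, and its second differences at level $k$ are those of $v$ at level $n-k$. So (1) and (3) also give
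$$v^*\ge0,\qquad v^*(A)=O(n^{-15})\quad\text{for }|A|\le\ell.\tag{4}$$
Together with part 1 and $v\ge0$, this yields
$$M(A)\le1+O(n^{-15})\ \text{ if }|A|=\ell,\qquad M(A)\ge1-O(n^{-15})\ \text{ if }|A|=n-\ell.$$

Order the players so that $M_1\ge\dots\ge M_n\ge0$. Let $P$ be the first $\ell$ players and $Q$ the last $\ell$. The first bound, applied to $P$, gives $M_\ell=O(1/n)$. Hence the $O(m)$ players outside $P\cup Q$ have total $O(\varepsilon_n)$. The second bound, applied to $N\setminus P$, then gives $M(Q)\ge1-O(\varepsilon_n)$. Therefore $M(N)=2+O(\varepsilon_n)$ and
$$\sum_i|M_i-M_\ell|\le M(P)-M(Q)+O(\varepsilon_n)=O(\varepsilon_n).$$
These two estimates prove the first half of part 2.

By (4), the marginal contribution of $i$ in each of the last $\ell$ positions of an order is $M_i-O(n^{-15})$. Hence $\phi_i(v)\ge\frac\ell nM_i-O(n^{-15})$. These lower bounds sum to $1-O(\varepsilon_n)$, while the Shapley values sum to one. The second half follows.

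For $|S|\ge n-\ell$, part 2 and (4) give $v(S)=2|S|/n-1+O(\varepsilon_n)$. For smaller $S$, both $v(S)$ and $f(|S|/n)$ are $O(\varepsilon_n)$ by monotonicity. This proves part 3. ∎

In submodular terms, $1-v(N\setminus S)$ is uniformly close to $\min(1,2|S|/n)$. For even $n$, this is the normalized rank function of the uniform matroid of rank $n/2$.

### 3.2 Fine Structure and Volume

Almost all coalitions lie near the kink of $f$, where Theorem 4 says only that $v$ is small. The next result describes this region. Its first part shows that the error in part 3 of Theorem 4 is optimal up to the factor $\sqrt{\ln n}$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Let $v$ follow the uniform prior.*

1. *If $(2|S_n|-n)/\sqrt n\to z\in\mathbb R$, then $\sqrt n\,v(S_n)\to z\Phi(z)+\Phi'(z)$ in probability.*
2. *Fix $R=\{1,\dots,r\}$, and let $B$ be a uniformly random subset of $N\setminus R$, independent of $v$. On $2^R$, the second differences of*
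$$T\mapsto\frac n{b_{|B|}}\,v(B\cup T)$$
*converge jointly in distribution to those of $T\mapsto|T|^2+\eta_T$, where the $\eta_T$ are independent and uniform on $[0,1]$.*

*Proof Sketch.* Given all other values, $V(S)$ ranges over an interval. Proposition 2 bounds the mean reciprocal length of this interval. By symmetry, the constraints defining it rarely involve any other prescribed coalition, so several values can be redrawn almost independently. This forces $\mathbb E\Delta_FV\ge(2-o(1))w_k$ near the middle level. Since $\mathbb E\Lambda(V)=d$, these inequalities are almost equalities on average, which determines the local law. The full proof is in Appendices A and B. ∎

The same estimates show how rare supermodularity is.

**Theorem 6.** *Let $\omega_n$ be the solid angle of the supermodular cone, that is, the probability that $2^n$ independent standard normal values form a supermodular set function. Then*
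$$\operatorname{vol}(\mathcal P_n)^{1/2^n}\sim\sqrt{\frac2{\pi e}}\;n^{-3/2},\qquad \omega_n^{1/2^n}\sim\frac2{\sqrt{\pi e}}\;n^{-1}.$$
*A uniformly random capacity is supermodular with probability $((1+o(1))/n)^{2^n}$.*

*Proof Sketch.* To leading order, $V$ has the entropy of the uniform distribution on a box with side lengths $w_{|S|}$. The standard weights give the volume, and weights proportional to $q_k$ give the solid angle. The full proof is in Appendix C. ∎

## 4 Principal's Problems under the Uniform Prior

By Theorem 4, the principal can predict the Shapley value without revealing anything. The gap, however, depends on what the revealed values *prove* to the players.

Following [11], an *offline* principal fixes $\mathcal K$ in advance and an *online* principal chooses it adaptively. An *oracle* principal sees all of $v$ before choosing.

### 4.1 The Optimal Gap for Every Budget

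For typical games, minimizing the gap reduces to a covering problem. Let $\alpha(S)$ be the size of a largest known subset of $S$, divided by $n$. Let $S_p$ be a uniformly random coalition of size $\lfloor pn\rfloor$.

**Proposition 7.** *If $v$ is typical and the known coalitions are closed under complements, then*
$$\frac1n\,\mathcal G_v(\mathcal K)=1-2\int_0^1\mathbb E\,\alpha(S_p)\,dp+O(\varepsilon_n).\tag{5}$$

*Proof.* Consider a partition of $S$ into known coalitions. By Theorem 4, the parts of size at most $\ell$ contribute $O(n^{-14})$ in total. There are at most two other parts, and at most one has size above $n/2$. Conversely, a largest known subset of $S$ can be completed to a partition by singletons. Hence
$$\underline v(S)=f(\alpha(S))+O(\varepsilon_n).$$

Put $a=\alpha(N\setminus S)$. A smallest known superset of $S$ has size $(1-a)n$, so $\overline v(S)\le f(1-a)+O(\varepsilon_n)$. If $a\ge1/2$, the matching lower bound holds because $f(1-a)=0$. If $a<1/2$, every known $T\supseteq S$ has $\underline v(T\setminus S)=O(\varepsilon_n)$ and $v(T)\ge f(1-a)-O(\varepsilon_n)$. In both cases,
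$$\overline v(S)=f\bigl(1-\alpha(N\setminus S)\bigr)+O(\varepsilon_n).$$

Substitute both estimates into (2), replace $S$ by its complement in the terms coming from $\overline v$, and use $f(1-a)-f(a)=1-2a$. ∎

Let $H$ be the binary entropy in bits. For $0<p<1$, $0\le a\le p$ and $0\le\rho\le1$, define
$$\kappa(a,p)=H(a)-pH(a/p),\qquad a_\rho(p)=\max\{a\in[0,p]:\kappa(a,p)\le\rho\},$$
$$\gamma(\rho)=1-2\int_0^1a_\rho(p)\,dp.$$
The derivative of $\kappa$ in $a$ is $\log_2\frac{1-a}{p-a}>0$, so $\kappa(\cdot,p)$ increases strictly from $0$ to $H(p)$. Consequently $\gamma(0)=1$, $\gamma(1)=0$, and $\gamma(\rho)>0$ for every $\rho<1$.

**Theorem 8.** *Let $1\le t\le2^n-n-2$ be a budget with $\frac1n\log_2t\to\rho$. Uniformly over typical games $v$,*
$$\min_{|\mathcal K|\le t}\mathcal G_v(\mathcal K)=(\gamma(\rho)+o(1))\,n,$$
*and a single family $\mathcal K$, independent of $v$, attains this estimate. Under the uniform prior, the optimal expected gap is therefore $(\gamma(\rho)+o(1))n$ for each of the three principals.*

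*Proof.* By Stirling's formula, if $j\le k$, $j/n\to a$ and $k/n\to p$, then
$$\binom kj\Big/\binom nj=2^{-n\kappa(a,p)+o(n)}.$$
This ratio is the probability that a random $k$-set contains a given $j$-set. It is also the probability that a random $j$-set lies in a given $k$-set.

*Lower bound.* Close the known coalitions under complements. This does not increase the gap, and it leaves at most $2^{\rho n+o(n)}$ of them. If $a_\rho(p)<a\le p$, then $\kappa(a,p)>\rho$. A union bound gives $\Pr[\alpha(S_p)\ge a]\to0$, uniformly in $\mathcal K$. Since always $\alpha(S_p)\le p$, we obtain
$$\limsup_{n\to\infty}\ \max_{\mathcal K}\ \mathbb E\,\alpha(S_p)\le a_\rho(p).$$
The reverse Fatou lemma and (5) give the lower bound.

*Upper bound.* For $\rho=0$, use $\mathcal G_v\le n+1$, which follows from (2). For $\rho>0$, we use a standard random covering. Draw $\lfloor t/(4n)\rfloor$ independent uniform coalitions of each size $1,\dots,n-1$. Add their complements and all coalitions of size $n-1$. This uses at most $t$ values.

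If $0<a<a_\rho(p)$, then $\kappa(a,p)<\rho$. So, with probability tending to one, $S_p$ contains one of the sampled coalitions of size $\lfloor an\rfloor$. By Fatou's lemma, the integral in (5) has expectation at least $\int_0^1a_\rho(p)\,dp-o(1)$. Some outcome of the sampling attains this, and the integral does not depend on $v$.

Finally, non-typical games contribute $O(n2^{-n})$ to any expected gap. ∎

In particular, a budget of $2^{o(n)}$ leaves a gap of $n-o(n)$, and a gap of $o(n)$ requires a budget of $2^{n-o(n)}$.

### 4.2 Revealing the Largest Coalitions

Let $\mathcal L$ be the family of coalitions of size $n-1$. Proposition 7 gives $\mathcal G_v(\mathcal L)=n-O(\sqrt{n\ln n})$ for typical $v$. The disagreement with the experiments is also visible for small $n$.

**Proposition 9.** *For every $n\ge4$, under the uniform prior,*
$$\mathbb E\,\frac{\mathcal G_v(\mathcal L)}{\mathcal G_v(\emptyset)}\ \ge\ \frac{\sum_{k=2}^{n-2}(2^k-k-1)}{(n-2)(2^n-n-1)}.$$

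*Proof.* Take the standard weights, and let $U$ be the $\mathcal C_0$-part of $V$. Its density is proportional to $e^{-U(N)}$ on a cone of dimension $d_0=2^n-n-1$.

Fix $S$ and put $r=2^{|S|}-|S|-1$. The map $U\mapsto U(\cdot\cap S)$ is a projection of rank $r$ that sends $\mathcal C_0$ into itself. For $s>0$, the map $U\mapsto U+sU(\cdot\cap S)$ therefore sends $\mathcal C_0$ into itself and has determinant $(1+s)^r$. A change of variables gives $(1+s)^r\,\mathbb Ee^{-sU(S)}\le1$. Differentiating at $s=0$ yields $\mathbb EU(S)\ge r$.

The game $u=U/U(N)$ is independent of $U(N)$, which has mean $d_0$. Hence $\mathbb Eu(S)\ge r/d_0$. By Theorem 1, the ratio of gaps is the same for $u$ and $v$, and $\mathcal G_u(\emptyset)=n-2$. After $\mathcal L$ is revealed, $\underline u(S)=0$ and $\overline u(S)\ge u(S)$ for $2\le|S|\le n-2$. Now apply (2). ∎

The bound is $1/22$ for $n=4$ and $5/78$ for $n=5$, whereas [11] reports about $1/100$ in both cases. We have not examined the sampler used there, but these figures indicate that its output is not uniform on $\mathcal P_n$.

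Revealing $\mathcal L$ does become effective if the players know that the game is supermodular. Suppose $u$ in Definition 3 is restricted to supermodular games, and let $v$ be typical. The initial gap is at least $n/2-1-o(1)$, since each player can imagine that she and one partner create the entire surplus. After $\mathcal L$ is revealed, $\phi_i(u)\le M_i$. By Theorem 4, the gap is then at most $M(N)-1=1+o(1)$.

## 5 Conclusion

A uniformly random supermodular game is almost deterministic. Coalitions below half the players are nearly worthless, larger ones gain value linearly, and the local randomness is independent uniform noise. Its Shapley value is close to the equal split. Yet players who assume only superadditivity keep a constant fraction of their excess claims until $2^{n-o(n)}$ values are revealed, and adaptivity does not help to leading order.

**Future Work.** We have not optimized the error terms. We expect that the factor $\sqrt{\ln n}$ in Theorem 4 can be removed. It would also be interesting to treat uniformly random superadditive games. There, symmetry alone no longer determines the densities in Proposition 2.

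## Appendix A: Resampling Coalition Values

Throughout the appendices, we assume that the weights satisfy
$$|\ln c_k|=O(n)\ \text{ for all }k,\qquad c_{k+1}/c_k=1+O(n^{-1/3})\ \text{ for }|k-n/2|\le3m.\tag{6}$$
The same bounds then hold for $w_k$. The standard weights satisfy (6). Call $S$ *central* if $\bigl||S|-n/2\bigr|\le2m$, and put $J=\{k:|k-n/2|\le m\}$.

For $1\le|S|\le n-1$, let $I_S$ be the interval of values that can replace $V(S)$ without leaving $\mathcal C$. Let $X_S$ and $Y_S$ be the distances from $V(S)$ to its lower and upper endpoint, and put
$$W_S=X_S+Y_S,\qquad \xi_S=X_S/W_S.$$
Thus $Y_S$ is the minimum of $\Delta_FV$ over the squares with side $S$. For $|S|\ge2$, $X_S$ is the minimum over the squares with top or bottom $S$.

Let $\theta_k$ be the coefficient of $v(S)$ in $\Lambda$, where $|S|=k<n$. It vanishes for the standard weights. For central $S$, (6) gives
$$|\theta_k|w_k=\frac{|c_{k-1}-2c_k+c_{k+1}|}{2c_k}=O(n^{-1/3}).\tag{7}$$

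**Lemma 10.** *Let $|S|=k$, where $1\le k\le n-1$.*

1. *Given all other values, $\xi_S$ is within total variation distance $|\theta_k|W_S$ of the uniform distribution on $[0,1]$.*
2. *$\mathbb E[1/W_S]\le1/w_k+|\theta_k|$.*
3. *If $S$ is central, then $\mathbb EW_S^2=O(w_k^2)$.*

*Proof.* The conditional density of $V(S)$ on $I_S$ is proportional to $e^{-\theta_kx}$. It is therefore at least $e^{-|\theta_k|W_S}/W_S\ge1/W_S-|\theta_k|$. This proves part 1. With Fatou's lemma and Proposition 2, it also gives
$$\mathbb E[1/W_S]-|\theta_k|\le\lim_{t\downarrow0}\frac{\Pr[Y_S<t]}t=k(n-k)p_k=\frac1{w_k}.$$
For central $S$, Proposition 2 shows that $Y_S$ and $X_S$ are stochastically dominated by exponential variables with rates $1/w_k$ and $\binom k2p_{k-1}=\Omega(1/w_k)$. This proves part 3. ∎

**Lemma 11.** *Fix $r$, and let $S_1,\dots,S_r$ be distinct central coalitions. We can couple $V$, a copy $V'$ of $V$, and uniform variables $\eta_1,\dots,\eta_r$ on $[0,1]$ so that $V,\eta_1,\dots,\eta_r$ are independent and, with probability $1-O(n^{-1/3})$,*
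$$I_{S_a}(V')=I_{S_a}(V)\quad\text{and}\quad\xi_{S_a}(V')=\eta_a\qquad\text{for all }a.$$
*In particular, $(\xi_{S_1},\dots,\xi_{S_r})$ is within total variation distance $O(n^{-1/3})$ of the uniform distribution on $[0,1]^r$.*

*Proof.* Let $V^0=V$. Obtain $V^a$ from $V^{a-1}$ by redrawing the value of $S_a$ from its conditional law, and set $V'=V^r$. Every $V^a$ has the law of $V$. By Lemma 10 and (7), step $a$ can be coupled with a uniform $\eta_a$, independent of the past, so that $\xi_{S_a}(V^a)=\eta_a$ except with probability $O(n^{-1/3})$.

For central $S$, almost surely each endpoint of $I_S$ is determined by a unique square. The permutations that preserve $S$ act transitively on the squares with top $S$, on those with bottom $S$, and on those with side $S$. Each class has $\Omega(n^2)$ members. So a given square determines an endpoint of $I_S$ with probability $O(n^{-2})$.

At most $n$ squares contain two given distinct coalitions. Hence, with probability $1-O(1/n)$, the following holds in all of $V^0,\dots,V^r$ and for all $a$: the squares determining $I_{S_a}$ contain no other $S_b$. On this event, $I_{S_a}$ is the interval cut out by the squares that contain $S_a$ and no other $S_b$. That interval is unaffected by all $r$ steps. The value of $S_a$ changes only at step $a$, so the claim follows. ∎

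For a square $F$ of level $k\in J$, put
$$\zeta_F=2+\Delta_F\xi\in[0,4],\qquad e_k=\mathbb E\bigl|\Delta_FV/w_k-\zeta_F\bigr|.$$
By symmetry, $e_k$ depends only on the level.

**Lemma 12.** $\sum_{k\in J}b_ke_k=O(n^{-1/24})$.

*Proof.* Fix $F$ of level $k\in J$. Let $\xi'_S=\xi_S$ for its top and bottom, and $\xi'_S=1-\xi_S$ for its sides. Then $\zeta_F=\sum_{S\in F}\xi'_S$ and
$$\Delta_FV=\sum_{S\in F}\xi'_SW_S-D.\tag{8}$$
Here $D$ is the sum of the upper endpoints for the two sides, minus the sum of the lower endpoints for the top and bottom. It depends only on the four intervals. Since $\Delta_FV\ge0$, we have $D\le W$, where $W=\sum_{S\in F}W_S$.

*The positive part of $D$.* Apply Lemma 11 to the four coalitions of $F$. On its good event,
$$0\le\Delta_FV'=\sum_{S\in F}\eta'_SW_S-D,$$
where the $\eta'_S$ are independent, uniform, and independent of $V$. This inequality fails if all four $\eta'_S$ are below $D_+/W$. Hence $\mathbb E(D_+/W)^4=O(n^{-1/3})$. Hölder's inequality and Lemma 10 give
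$$\mathbb ED_+\le\bigl(\mathbb E(D_+/W)^4\bigr)^{1/4}\bigl(\mathbb EW^{4/3}\bigr)^{3/4}=O(n^{-1/12}w_k).\tag{9}$$

*The interval lengths.* Let $\psi(x)=x+1/x-2$, which is non-negative for $x>0$. For $S\in F$, Lemma 10 together with (6) and (7) gives
$$\mathbb E[\xi'_SW_S]=\tfrac12\mathbb EW_S+O(n^{-1/3}w_k),\qquad \mathbb E[w_k/W_S]\le1+O(n^{-1/3}).$$
The second bound means that $\mathbb EW_S/w_k\ge1+\mathbb E\psi(W_S/w_k)-O(n^{-1/3})$. Taking expectations in (8) and using (9), we get
$$\frac{\mathbb E\Delta_FV}{w_k}\ge2+R_k-O(n^{-1/12}),\qquad R_k=\frac{\mathbb ED_-}{w_k}+\frac12\sum_{S\in F}\mathbb E\psi(W_S/w_k)\ge0.$$

*Summing over levels.* The identity $\mathbb E\Lambda(V)=d<2^n$ implies
$$\sum_{k\in J}b_k\,\mathbb E\delta_k(V)/w_k\le2.$$
Since $\mathbb E\delta_k(V)=\mathbb E\Delta_FV$, comparison with (3) gives $\sum_{k\in J}b_kR_k=O(n^{-1/12})$.

Finally, $|x-1|=\sqrt{x\psi(x)}$, so the Cauchy–Schwarz inequality gives $\mathbb E|W_S/w_k-1|=O(\sqrt{R_k})$. By (8) and (9),
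$$e_k\le\frac{\mathbb E|D|}{w_k}+\sum_{S\in F}\mathbb E|W_S/w_k-1|=O\bigl(n^{-1/12}+R_k+\sqrt{R_k}\bigr).$$
Sum with weights $b_k$ and apply Cauchy–Schwarz once more. ∎

## Appendix B: Proof of Theorem 5

We use the standard weights. Then $v=V/V(N)$, and $V(N)/2^n\to1$ in probability. Also $w_k=(1+o(1))2^nb_k/n$, uniformly over $k\in J$.

*Part 1.* Write $S=S_n$. Let $k\in J$ with $k\le|S|-2$. Two independent uniformly random squares of level $k$ inside $2^S$ share a coalition with probability $O(1/n)$. For disjoint squares, Lemma 11 gives $\mathbb E[(\zeta_F-2)(\zeta_{F'}-2)]=O(n^{-1/3})$. So the average of $\zeta_F-2$ over the squares of level $k$ inside $2^S$ has second moment $O(n^{-1/3})$. Consequently,
$$\mathbb E\bigl|\delta_k(V;S)-2w_k\bigr|\le w_k\bigl(e_k+O(n^{-1/6})\bigr).$$
For $k=|S|-1$, the left side is at most $w_k(e_k+2)$.

Now apply (1). By Proposition 2 and (3), the singletons and the levels outside $J$ contribute $O(2^nn^{-16})$ in expectation. Within $J$ we have $(|S|-k)_+=O(m)$, so Lemma 12 gives
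$$\mathbb E\Bigl|V(S)-\sum_{k\in J}2w_k(|S|-k)_+\Bigr|=O\bigl(2^n\varepsilon_nn^{-1/24}\bigr)=o(2^n/\sqrt n).$$
By the central limit theorem and uniform integrability,
$$\frac2{\sqrt n}\sum_{k\in J}b_k(|S|-k)_+\longrightarrow\int(z-x)_+\,d\Phi(x)=z\Phi(z)+\Phi'(z).$$
Combining the last two displays proves part 1.

*Part 2.* With probability tending to one, all the sizes $|B|,\dots,|B|+r$ lie in $J$. For $0\le j\le r$, we have $\Pr[|B|+j=k]\le2^rb_k$. So Lemma 12 shows that $\Delta_FV/w_k-\zeta_F\to0$ in probability, for each of the boundedly many squares $F$ of $\{B\cup T:T\subseteq R\}$, where $k$ is the level of $F$. At these levels, $w_k=(1+o(1))2^nb_{|B|}/n$.

By Lemma 11, the variables $\xi_{B\cup T}$ converge jointly to independent uniform variables. It remains to note that every second difference of $|T|^2$ equals $2$. ∎

## Appendix C: Proof of Theorem 6

Let $h$ denote differential entropy, with natural logarithms. Since $\mathbb E\Lambda(V)=d$, we have $h(V)=\ln Z+d$.

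**Lemma 13.** *Under (6),*
$$2^{-n}h(V)\le\sum_{k=1}^{n-1}b_k\ln w_k+O(n^{-1/48}).$$
*For the standard weights, also $2^{-n}h(V)\ge\sum_{k=1}^{n-1}b_k\ln w_k$.*

*Proof.* Apply the chain rule, listing the coalitions by increasing size. Suppose $|S|=k+1$ with $k\in J$. Let $A_S$ be the average of $\Delta_FV/w_k$ over the squares with top $S$. It equals $V(S)/w_k$ plus a function of earlier values. So the term of $S$ in the chain rule is at most $\ln w_k+h(A_S)$.

Two independent random squares with top $S$ share another coalition with probability $O(1/n)$. The quantity $\zeta_F-\xi_S-3/2$ involves only the other three coalitions of $F$, and has mean zero for independent uniform variables. By Lemma 11, its average over the squares with top $S$ has second moment $O(n^{-1/3})$. Hence
$$\mathbb E\operatorname{dist}\bigl(A_S,[\tfrac32,\tfrac52]\bigr)\le e_k+O(n^{-1/6}).$$

Put $\tau=n^{-1/48}$, and compare the law of $A_S$ with the probability density
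$$x\mapsto\frac{1}{1+2\tau}\exp\Bigl(-\operatorname{dist}\bigl(x,[\tfrac32,\tfrac52]\bigr)/\tau\Bigr).$$
Non-negativity of relative entropy gives
$$h(A_S)\le2\tau+\bigl(e_k+O(n^{-1/6})\bigr)/\tau.$$
On $J$ we have $b_{k+1}=O(b_k)$ and $\ln w_k=\ln w_{k+1}+O(n^{-1/3})$. By Lemma 12, the terms of these coalitions therefore sum to at most $\sum_S\ln w_{|S|}+O(2^nn^{-1/48})$.

By (3), only $O(2^nn^{-18})$ coalitions remain. Since $V(S)\ge0$, the term of each is at most $1+\ln\mathbb EV(S)$. This is at most $O(n)$ by (1), (6) and Proposition 2. Since also $|\ln w_k|=O(n)$, the upper bound follows.

For the lower bound, $h(V)$ is at least the sum of the entropies of each value given all the others. With the standard weights, $V(N)$ is then a shifted exponential, with entropy one. Every other $V(S)$ is uniform on $I_S$. By Jensen's inequality and Lemma 10, its conditional entropy is
$$\mathbb E\ln W_S\ge-\ln\mathbb E[1/W_S]\ge\ln w_{|S|}.\qquad∎$$

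### C.1 Volume

For the standard weights, $Z=(d-1)!\operatorname{vol}(\mathcal P_n)$. Lemma 13 and Stirling's formula give
$$2^{-n}\ln\operatorname{vol}(\mathcal P_n)=\sum_{k=1}^{n-1}b_k\ln\frac{b_k}{2(n-k)}+o(1)=-\frac12\ln\frac{\pi en}2-\ln n+o(1).$$
The last step uses the standard estimate $\frac12\ln(\pi en/2)+o(1)$ for the entropy of the symmetric binomial distribution. This proves the first formula.

The polytope of all capacities has volume $L_n/(2^n-2)!$, where $L_n$ is the number of linear extensions of the Boolean lattice [10]. Brightwell and Tetali [2] proved that
$$2^{-n}\ln L_n=\ln\binom n{\lfloor n/2\rfloor}-\frac32+o(1).$$
So the $2^n$-th root of that volume is asymptotic to $\sqrt{2/(\pi en)}$. Dividing the two volumes gives the claim about random capacities.

### C.2 Solid Angle

Let $\chi_{ij}(S)=(-1)^{|S\cap\{i,j\}|}$, and put
$$\sigma=\binom n2^{-1/2},\qquad y=\sigma\sum_{i<j}\chi_{ij}\in\mathbb R^{2^N}.$$
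Then $\|y\|^2=2^n$ and $\Delta_Fy=4\sigma$ for every square. Moreover, $\langle g,y\rangle=\sigma\sum_F\Delta_Fg$ for every set function $g$.

*Lower bound.* Every point of the box $y+[0,2\sigma]^{2^N}$ is supermodular and has norm at most $(1+2\sigma)2^{n/2}$. Therefore
$$\omega_n^{1/2^n}\ge\frac{2\sigma}{\sqrt{2\pi}}\,e^{-(1+2\sigma)^2/2}=\frac{2+o(1)}{n\sqrt{\pi e}}.$$

*Upper bound.* Write $g=u+a_0+\sum_ia_i\mathbf 1[i\in\cdot\,]$, where $u$ vanishes on coalitions of size at most one. This change of variables has determinant one, and $g$ is supermodular exactly when $u\in\mathcal C_0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the affine functions.

The Gram matrix of our basis of the affine functions is integral and positive definite, so its determinant is at least one. Integrating out $a_0,\dots,a_n$ thus gives
$$\omega_n\le(2\pi)^{-(2^n-n-1)/2}\int_{\mathcal C_0}e^{-\|\Pi u\|^2/2}\,du.$$
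Since $\Pi y=y$, we have $\|\Pi u\|^2/2\ge\langle u,y\rangle-2^{n-1}$.

Choose the weights $c_k=\sigma q_k$, which satisfy (6). Then $\langle u,y\rangle=\Lambda(u)$ on $\mathcal C_0$. Also $\int_{\mathcal C_0}e^{-\Lambda}=Z$, because each singleton coordinate integrates to one. Hence
$$\omega_n\le(2\pi)^{-(2^n-n-1)/2}\,e^{2^{n-1}}Z.$$
Here $w_k=1/(\sigma k(n-k))$, which equals $(2\sqrt2+o(1))/n$ on $J$. Lemma 13 gives $Z^{1/2^n}\le(2\sqrt2+o(1))/(en)$, and so
$$\omega_n^{1/2^n}\le\sqrt{\frac e{2\pi}}\cdot\frac{2\sqrt2+o(1)}{en}=\frac{2+o(1)}{n\sqrt{\pi e}}.\qquad∎$$
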